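\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Graduated Optimization\\ with Stochastic Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated optimization approaches a non-convex problem through a sequence of smoothed problems. Chen, Zhou and Zhang combined it with the stochastic variance reduced gradient method (SVRG). Their main theorem states that the resulting algorithm, SVRG-GOA, finds an $\eps$-accurate global solution of a smooth $(a,c,\sigma)$-nice problem in $O(1/\eps)$ steps. We prove this bound from one deterministic inequality: with a small constant step size, an SVRG epoch moves towards the current minimizer whichever samples are drawn. The proof needs no variance bound and no earlier convergence theorem. It covers the whole function class, including the smallest convexity radius $r=1.5$, and it shows that $O(\log^2(1/\eps))$ steps suffice. We use our own parameter values, because the originally printed schedule fails even on a quadratic function.
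\end{abstract}

\section{Introduction}
Regularized learning with a non-convex loss leads to the problem
\begin{equation}\label{eq:problem}
\min_{w\in\C}\;F(w)=h(w)+f(w),
\end{equation}
where $h$ and the set $\C$ are convex, but $f$ may have many local minima.

When $f$ is an average of smooth convex functions and $F$ is strongly convex, SVRG \cite{jz} and proximal SVRG \cite{xz} converge linearly. With a smaller step size, the individual terms may be non-convex \cite{gh,ay}. These results assume strong convexity on the whole domain.

Graduated optimization \cite{bz} minimizes a heavily smoothed objective first, and then follows the minimizer as the smoothing is removed. Hazan, Levy and Shalev-Shwartz \cite{hls} proved that their method GradOpt reaches a global optimum of a ``nice'' function in $\widetilde O(1/\eps^2)$ steps. Later analyses \cite{garg,si} replace local strong convexity by conditions of Polyak--\L{}ojasiewicz type.

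Chen, Zhou and Zhang \cite{czz} use SVRG as the inner solver and state the complexity $O(1/\eps)$ in their Theorem 3.8. Their argument has three parts: an induction asserting strong convexity on each search region, the convergence theorem of \cite{jz}, and a count of the epochs. It leaves several gaps. The theorem of \cite{jz} needs convex sampled functions, which are not available in \eqref{eq:problem}. Its conclusion holds in expectation, but the induction uses it on every run. Also, at scale $\delta$ the search region can extend to distance $3\delta$ from the minimizer, while convexity is assumed only up to $1.5\delta$.

All three difficulties disappear if the distance to the minimizer is controlled on every sample path. We do this by treating the sampling error as a deterministic error, and paying for it with the squared lengths of the steps. This device comes from the analysis of incremental aggregated gradient methods \cite{gop,afj}. The closest result we know for SVRG is that of Malinovsky, Sailanbayev and Richt\'arik \cite{msr}, who prove a deterministic linear rate for cyclic SVRG with convex terms and no constraints. Our induction over the smoothing levels is the one in \cite{hls}.

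\textbf{Main Contributions.}
\begin{itemize}
\item We prove the $O(1/\eps)$ bound for all smooth $(a,c,\sigma)$-nice functions and every epoch length $T\ge2$, with a step size that depends on $T$ but not on $\eps$. The whole proof consists of Lemma \ref{lem:epoch} and Theorem \ref{thm:main}. Its only probabilistic tool is Markov's inequality.
\item The same proof gives $O(\log^2(1/\eps))$ steps, or $O(\log(1/\eps))$ steps when an epoch returns its last or average iterate. It also covers the proximal method.
\item We show that the number of epochs printed in \cite{czz} is too small for every fixed step size and epoch length for which it is defined. Some change of parameters is therefore unavoidable.
\end{itemize}

Section 2 fixes the definitions. Section 3 proves the main theorem, and Section 4 treats the proximal method. Section 5 covers finite sums, mini-batches and long epochs. Section 6 lists what remains open. Supporting proofs are in the appendices.

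\section{Setting and Definitions}
\textbf{Notation}: The norm is Euclidean, $\B_r(w)$ is the closed ball of radius $r$ about $w$, and $u\sim\B$ is uniform on the unit ball. The set $\C\subset\mathbb R^d$ is compact and convex with diameter $D>0$, and $\Pi_\C$ is the projection onto it. Put $F_*=\min_\C F$ and $G=\max_\C\|\nabla F\|$. As in \cite{czz}, a random point $w$ is \emph{$\eps$-accurate} if $\E F(w)-F_*\le\eps$. The $O(\cdot)$ notation refers to $\eps\to0$ for a fixed problem.

\subsection{Common Definitions}
\begin{Def}
A differentiable function $g$ is $L$-smooth if $\nabla g$ is $L$-Lipschitz. It is $\sigma$-strongly convex on a set if $g(y)\ge g(x)+\ip{\nabla g(x)}{y-x}+\frac\sigma2\|y-x\|^2$ for all $x,y$ in that set.
\end{Def}
Throughout, $h$ is $L_h$-smooth and $f$ is $L_f$-smooth on $\mathbb R^d$, and $L=L_h+L_f$. In \cite{czz}, smoothness is imposed on $f$ and on the sum. This is the same assumption, up to a factor $3$ in $L$.

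\subsection{Partial $\delta$-smooth}
\begin{Def}[\cite{czz}]
The partial $\delta$-smooth version of $F$ is $\hat F_\delta(w)=h(w)+\E_{u\sim\B}f(w+\delta u)$.
\end{Def}
This function is $L$-smooth. Since $|f(w+\delta u)-f(w)-\delta\ip{\nabla f(w)}{u}|\le L\delta^2/2$ and $\E u=0$,
\begin{equation}\label{eq:bias}
|\hat F_\delta-F|\le L\delta^2/2 .
\end{equation}

\subsection{$(a,c,\sigma)$-nice Functions}
\begin{Def}[\cite{czz}]
Let $a,\sigma>0$, $0<c<1$ and $r\ge1.5$. The function $F$ is $(a,c,\sigma)$-nice if minimizers $w^*_\delta$ of $\hat F_{a\delta}$ over $\C$ can be chosen so that, for all $\delta>0$, we have $\|w^*_\delta-w^*_{c\delta}\|\le c\delta$ and $\hat F_{a\delta}$ is $\sigma$-strongly convex on $\B_{r\delta}(w^*_\delta)$.
\end{Def}
Write $\delta_m=c^{m-1}D$, $\Phi_m=\hat F_{a\delta_m}$ and $w_m^*=w^*_{\delta_m}$. We use two consequences of the definition:
\begin{gather}
\|w^*_m-w^*_{m+1}\|\le\delta_{m+1},\label{eq:center}\\
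\ip{\nabla\Phi_m(x)-\nabla\Phi_m(w_m^*)}{x-w_m^*}\ge\sigma\|x-w_m^*\|^2
\quad\text{for } x\in\C\cap\B_{1.5\delta_m}(w_m^*).\label{eq:mono}
\end{gather}
In particular, $\sigma\le L$.

\section{Graduated Optimization Algorithm with SVRG}
\subsection{SVRG-GOA}
Algorithm \ref{alg} is the method of \cite{czz}, with the numbers $M$ of stages and $S$ of epochs per stage as inputs. We smooth with radius $a\delta_m$ to match the definition of niceness; the listing in \cite{czz} is the case $a=1$. We count all $MST$ inner steps. As in \cite{czz}, each epoch also uses one exact smoothed gradient.

\begin{algorithm}[ht]
\caption{SVRG-GOA}\label{alg}
\textbf{Input:} step size $\eta>0$, integers $T\ge2$ and $S,M\ge1$, any starting point $w_1\in\C$.\\
\textbf{Output:} $w_{M+1}$. All random draws are independent.
\begin{algorithmic}[1]
\FOR{$m=1$ to $M$}
\STATE $\C_m=\C\cap\B_{1.5\delta_m}(w_m)$, \quad $\widetilde w_0=w_m$
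\FOR{$s=1$ to $S$}
\STATE $x_0=\widetilde w_{s-1}$, \quad $\widetilde g=\E_{u\sim\B}\nabla f(x_0+a\delta_mu)$
\FOR{$j=1$ to $T$}
\STATE draw $u\sim\B$
\STATE $v_j=\nabla h(x_{j-1})+\nabla f(x_{j-1}+a\delta_mu)-\nabla f(x_0+a\delta_mu)+\widetilde g$
\STATE $x_j=\Pi_{\C_m}(x_{j-1}-\eta v_j)$
\ENDFOR
\STATE $\widetilde w_s=x_{k_s}$, with $k_s$ uniform on $\{0,\dots,T-1\}$
\ENDFOR
\STATE $w_{m+1}=\widetilde w_S$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\nabla\Phi_m(x_0)=\nabla h(x_0)+\widetilde g$, every value of $u$ gives
\begin{equation}\label{eq:v}
\|v_j-\nabla\Phi_m(x_0)\|\le L\|x_{j-1}-x_0\| .
\end{equation}
This is the only property of $v_j$ that the main proof uses. It yields the following lemma, proved in Appendix \ref{app:epoch}.

\begin{lem}\label{lem:epoch}
Let $\eta\le\sigma/(8L^2T^2)$. Consider an epoch of stage $m$ with $w_m^*\in\C_m$ and $\|x_0-w_m^*\|\le1.5\delta_m$. For every sequence of samples and every $0\le k\le T$,
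\[
\|x_k-w_m^*\|^2\le(1-\eta\sigma k)\,\|x_0-w_m^*\|^2 .
\]
\end{lem}

\subsection{Convergence and Complexity Analyses}
Put $K=1.5GD+La^2D^2$.

\begin{thm}\label{thm:main}
Let $F$ be $(a,c,\sigma)$-nice. Fix $T\ge2$ and $0<\eta\le\sigma/(8L^2T^2)$. The output of Algorithm \ref{alg} is $\eps$-accurate whenever
\[
M\ge\log_{1/c}\frac{2K}{\eps}
\qquad\text{and}\qquad
S\ge\frac{4}{\eta\sigma T}\log\frac{18\,GDM}{c^2\eps}.
\]
In particular, the choice $M=\lceil\sqrt{1/\eps}\,\rceil$ of \cite{czz} is admissible for all small $\eps$. With the least admissible $S$, it takes $O(\eps^{-1/2}\log(1/\eps))$ steps, and hence $O(1/\eps)$ steps. The least admissible $M$ and $S$ take $O(\log^2(1/\eps))$ steps.
\end{thm}

\begin{proof}
Let $P_m=\prod_{s=1}^S(1-\eta\sigma k_s)\in(0,1]$, where the $k_s$ are the indices drawn in stage $m$. Then
\[
\E P_m=\bigl(1-\eta\sigma(T-1)/2\bigr)^S\le e^{-\eta\sigma ST/4}.
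\]
By Markov's inequality, $P_m\le c^2/9$ for all $m\le M$, except on an event of probability at most $9c^{-2}Me^{-\eta\sigma ST/4}$. As $F-F_*\le GD$ on $\C$, this event contributes at most $\eps/2$ to the expected error.

Outside this event, we show by induction that $\|w_m-w_m^*\|\le1.5\delta_m$. This holds for $m=1$ because $\delta_1=D$. If it holds for $m$, then $w_m^*\in\C_m$. Lemma \ref{lem:epoch} applies to each epoch in turn, since no epoch increases the distance to $w_m^*$. With \eqref{eq:center} we obtain
\[
\|w_{m+1}-w_{m+1}^*\|\le\|w_{m+1}-w_m^*\|+\delta_{m+1}\le1.5\delta_m\sqrt{P_m}+\delta_{m+1}\le1.5\delta_{m+1}.
\]
Finally, $w^*_{M+1}$ minimizes $\Phi_{M+1}$ over $\C$, so \eqref{eq:bias} gives $F(w^*_{M+1})\le F_*+La^2\delta_{M+1}^2$. Therefore
\[
F(w_{M+1})-F_*\le1.5G\delta_{M+1}+La^2\delta_{M+1}^2\le Kc^M\le\eps/2 .
\]
The step counts follow from $MST=O(M\log(M/\eps))$.
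\end{proof}

Three other outputs for an epoch are allowed in \cite{czz}. They need no probability at all.

\begin{cor}\label{cor}
In Theorem \ref{thm:main}, let $\widetilde w_s$ instead be $x_T$, the mean of $x_1,\dots,x_T$, or the mean of their second half. Then $S\ge\frac{2}{\eta\sigma T}\log(9/c^2)$ suffices, and every run reaches error at most $\eps$ in $O(\log(1/\eps))$ steps.
\end{cor}
\begin{proof}
By Lemma \ref{lem:epoch} and the convexity of $\|\cdot\|^2$, each epoch multiplies the squared distance to $w_m^*$ by at most $1-\eta\sigma T/2$. The induction above then runs with $P_m=(1-\eta\sigma T/2)^S\le c^2/9$.
\end{proof}

We now explain why our parameters differ from the printed ones. Theorem 3.8 of \cite{czz} does not specify $\eta$ or $T$. The listing there gives stage $m$ the following number of epochs, which presupposes $0<\rho<1$:
\begin{equation}\label{eq:printed}
\frac{1}{\log(1/\rho)}\log\frac{8(F(w_m)-F_*)}{\sigma c^2\delta_m^2},
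\qquad
\rho=\frac{1}{\sigma\eta(1-2L\eta)T}+\frac{2L\eta}{1-2L\eta}.
\end{equation}
For fixed $\eta$, $T$ and $m$, this number is bounded above independently of $\eps$. The next proposition, proved in Appendix \ref{app:lower}, shows that the expected error then need not tend to zero. It also shows that the factor $\log(1/\eps)$ in our choice of $S$ is necessary.

\begin{prop}\label{prop:lower}
Let $\C=[-1,1]$, $h(w)=w^2/2$, $f=0$ and $c=1/2$, so that $F$ is $(1,\frac12,1)$-nice. Let $w_1$ be uniform on $\C$. If the first five stages of Algorithm \ref{alg} contain at most $N$ epochs in total, then $\E F(w_{M+1})-F_*\ge T^{-N}/64$ for all $\eta$ and $M$.
\end{prop}

\section{Graduated Optimization Algorithm with Prox-SVRG}
The method PSVRG-GOA of \cite{czz} omits $\nabla h(x_{j-1})$ from $v_j$ and updates
\begin{equation}\label{eq:prox}
z_j=\arg\min_{z\in\mathbb R^d}\Bigl\{\eta h(z)+\tfrac12\|z-x_{j-1}+\eta v_j\|^2\Bigr\},\qquad x_j=\Pi_{\C_m}(z_j).
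\end{equation}
We keep $\widetilde g$ as in Algorithm \ref{alg}. The proximal listing in \cite{czz} uses the approximation $\widetilde g=\nabla f(x_0)$, but then an epoch that starts at any stationary point of $F$ never moves.

The analysis of \eqref{eq:prox} in \cite{czz} takes the minimizers to be unconstrained. This is case (i) below. The proof is in Appendix \ref{app:prox}.

\begin{thm}\label{thm:prox}
Theorem \ref{thm:main} and Corollary \ref{cor} hold for PSVRG-GOA in each of these cases:
\begin{enumerate}
\item[(i)] $\nabla\Phi_m(w_m^*)=0$ for all $m$;
\item[(ii)] the minimum in \eqref{eq:prox} is taken over $\C_m$. For $h=\frac\lambda2\|\cdot\|^2$, this leaves $x_j$ unchanged.
\end{enumerate}
\end{thm}

\section{Extensions}
\textbf{Finite Sums and Mini-batches:} Suppose that $f=\frac1n\sum_if_i$, where each $f_i$ is $L_f$-smooth. The two sampled gradients in $v_j$ may use a single $f_i$, or an average over a batch of pairs $(i,u)$. Inequality \eqref{eq:v} still holds, and so do Theorem \ref{thm:main} and Corollary \ref{cor}. The samples may have any distribution and come in any order.

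\textbf{Long Epochs:} The step size in Theorem \ref{thm:main} decreases with $T$, whereas the condition $\rho<1$ in \eqref{eq:printed} calls for $T>1/(\sigma\eta)$. Such long epochs also give the $O(1/\eps)$ bound, with a step size of order $1/\log(1/\eps)$. The reason is that the projection keeps the sampling error within $O(L\delta_m)$, so one concentration bound serves all stages. The proof is in Appendix \ref{app:long}.

\begin{thm}\label{thm:long}
Let $F$ be $(a,c,\sigma)$-nice, $\gamma=c^2/64$ and $\tau\ge1$. If $\eta\le\sigma\gamma^2/((72L)^2\tau)$ and $T\ge1/(\sigma\eta)$, then Algorithm \ref{alg} satisfies
\[
\E F(w_{M+1})-F_*\le Kc^M+GDM\bigl(50c^{-2}2^{-S}+STe^{-\tau}\bigr).
\]
\end{thm}
For example, take $M=\lceil\sqrt{1/\eps}\,\rceil$, $\tau=2\log(1/\eps)$, the largest permitted $\eta$, $T=\lceil4/(\sigma\eta)\rceil$ and $S=\lceil2\log_2(1/\eps)\rceil$. For small $\eps$ we then have $\rho<1/2$, and the output is $\eps$-accurate. The number of steps is $O(\eps^{-1/2}\log^2(1/\eps))$, which is again $O(1/\eps)$.

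\section{Discussion}
The complexity bound for SVRG-GOA follows from the Lipschitz estimate \eqref{eq:v}, the projection inequality and a triangle inequality between stages. Lemma \ref{lem:epoch} uses strong convexity only between the first point of an epoch and the minimizer, which is why $r=1.5$ is enough. Our arguments leave two questions open.
\begin{itemize}
\item Does every fixed pair $(\eta,T)$ with $0<\rho<1$ and $\eta<1/(2L)$ work once $S$ is made large enough? Proposition \ref{prop:lower} rules out the printed $S$, and Theorem \ref{thm:long} lets $\eta$ decrease slowly with $\eps$.
\item Can $T^2$ be replaced by $T$ in Lemma \ref{lem:epoch}? A step size of order $1/T$ suffices in the setting of \cite{msr}.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}
\begin{proof}
The case $k=0$ is trivial, so fix $k\ge1$. Write $\Phi=\Phi_m$, $x^*=w_m^*$ and $R=\|x_0-x^*\|$. Let $\ell=\sum_{j=1}^k\|x_j-x_{j-1}\|$ be the length of the path. For $1\le j\le k$ we have $\|x_j-x_0\|\le\ell$, and \eqref{eq:v} gives $\|v_j-\nabla\Phi(x_0)\|\le L\ell$.

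As $x^*\in\C_m$, the projection satisfies $\ip{x_{j-1}-\eta v_j-x_j}{x^*-x_j}\le0$. Equivalently,
\begin{equation}\label{eq:three}
\|x_j-x^*\|^2\le\|x_{j-1}-x^*\|^2-\|x_j-x_{j-1}\|^2-2\eta\ip{v_j}{x_j-x^*}.
\end{equation}
As $x^*$ minimizes $\Phi$ over $\C$, we have $\ip{\nabla\Phi(x^*)}{x_j-x^*}\ge0$. Subtracting this term and using \eqref{eq:mono} at $x_0$ gives
\begin{equation}\label{eq:inner}
\begin{split}
\ip{v_j}{x_j-x^*}
&\ge\ip{\nabla\Phi(x_0)-\nabla\Phi(x^*)}{(x_0-x^*)+(x_j-x_0)}+\ip{v_j-\nabla\Phi(x_0)}{x_j-x^*}\\
&\ge\sigma R^2-LR\ell-L\ell(R+\ell).
\end{split}
\end{equation}
Sum \eqref{eq:three} over $j\le k$. Since $\sum_j\|x_j-x_{j-1}\|^2\ge\ell^2/k$ and $2\eta kL\le1/(2k)$,
\[
\|x_k-x^*\|^2\le(1-2\eta\sigma k)R^2+4\eta kLR\,\ell-\frac{\ell^2}{2k}
\le(1-2\eta\sigma k+8\eta^2k^3L^2)R^2,
\]
where the last step maximizes over $\ell$. The lemma follows from $8\eta k^2L^2\le\sigma$.
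\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
With probability at least $T^{-N}/2$, we have $|w_1|\ge1/2$ and every index $k_s$ in the first five stages is $0$. These stages then return $w_1$. All later stages together move the point by at most $\sum_{m\ge6}1.5\delta_m=3/16$. On this event $|w_{M+1}|\ge1/4$, so $F(w_{M+1})-F_*\ge1/32$.
\end{proof}

\section{Proof of Theorem \ref{thm:prox}}\label{app:prox}
\begin{proof}
It suffices to check Lemma \ref{lem:epoch}. Follow Appendix \ref{app:epoch} with $v_j'=v_j+\nabla h(z_j)$ and $\ell=\sum_{j\le k}\|z_j-x_{j-1}\|$. The projection is nonexpansive, so $\|x_j-x_{j-1}\|\le\|z_j-x_{j-1}\|$. Hence $x_j$ and $z_j$ lie within $\ell$ of $x_0$, and
\[
\|v_j'-\nabla\Phi(x_0)\|\le L_f\|x_{j-1}-x_0\|+L_h\|z_j-x_0\|\le L\ell .
\]
In both cases, the optimality of $z_j$ gives $\ip{x_{j-1}-\eta v_j'-z_j}{x^*-z_j}\le0$. In both cases we also have $\ip{\nabla\Phi(x^*)}{z_j-x^*}\ge0$. Thus \eqref{eq:three} and \eqref{eq:inner} hold with $(z_j,v_j')$ in place of $(x_j,v_j)$. Since $\|x_j-x^*\|\le\|z_j-x^*\|$, the summation is unchanged.
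\end{proof}

\section{Proof of Theorem \ref{thm:long}}\label{app:long}
We unroll the distance recursion and bound its martingale part, as in \cite{rss}. We use Azuma's inequality \cite{az}: if martingale differences satisfy $|\xi_i|\le b_i$ for constants $b_i$, then $\Pr(\sum_i\xi_i>\gamma)\le\exp(-\gamma^2/(2\sum_ib_i^2))$.

\begin{proof}
Condition on the run before stage $m$, and suppose that $\|w_m-w_m^*\|\le1.25\delta_m$. Write $\Phi=\Phi_m$, $x^*=w_m^*$, $\delta=\delta_m$ and $q=1-2\eta\sigma\in(0,1)$.

Condition also on the indices $k_1,\dots,k_S$ of this stage, and keep only the first $k_s$ steps of epoch $s$. The other steps do not affect the output. The kept steps form one chain $y_{t+1}=\Pi_{\C_m}(y_t-\eta g_t)$ from $y_0=w_m$ to $y_N=w_{m+1}$, where $N=\sum_sk_s\le ST$. Writing $\E_t$ for expectation given the earlier kept samples, we have $\E_tg_t=\nabla\Phi(y_t)$.

The set $\C_m$ contains $x^*$ and has diameter at most $3\delta$. So \eqref{eq:v} and smoothness give $\|g_t-\nabla\Phi(x^*)\|\le6L\delta$. Put
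\[
X_t=\delta^{-2}\|y_t-x^*\|^2,\qquad Y_t=\delta^{-2}\ip{g_t-\nabla\Phi(x^*)}{y_t-x^*},\qquad Z_t=\E_tY_t-Y_t .
\]
Then $|Y_t|\le18L$ and $|Z_t|\le36L$. Since $x^*=\Pi_{\C_m}(x^*-\eta\nabla\Phi(x^*))$, nonexpansiveness gives $X_{t+1}\le X_t-2\eta Y_t+36\eta^2L^2$. By \eqref{eq:mono},
\begin{equation}\label{eq:rec}
X_{t+1}\le qX_t+2\eta Z_t+36\eta^2L^2\qquad\text{whenever }X_t\le9/4 .
\end{equation}

Let $W_t=2\eta\sum_{i<t}q^{t-1-i}Z_i$. As $\sum_{i\ge0}q^{2i}\le1/(2\eta\sigma)$, Azuma's inequality gives
\[
\Pr(W_t>\gamma)\le\exp\Bigl(-\frac{\gamma^2\sigma}{(72L)^2\eta}\Bigr)\le e^{-\tau}.
\]
So $W_t\le\gamma$ for all $t\le N$, except with probability $STe^{-\tau}$. When this holds, \eqref{eq:rec} and $X_0\le25/16$ give, by induction on $t$,
\[
X_t\le q^tX_0+W_t+18\eta L^2/\sigma\le q^tX_0+2\gamma<9/4 .
\]

Now average over the indices. We have $\E q^{k_s}\le1/(2\eta\sigma T)\le1/2$, and so $\E q^N\le2^{-S}$. By Markov's inequality, $q^NX_0\le2\gamma$ except with probability $50c^{-2}2^{-S}$.

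Outside the two exceptional events, $X_N\le4\gamma=c^2/16$, that is, $\|w_{m+1}-w_m^*\|\le\delta_{m+1}/4$. By \eqref{eq:center}, $\|w_{m+1}-w_{m+1}^*\|\le1.25\delta_{m+1}$, which is our hypothesis for stage $m+1$. The hypothesis holds for $m=1$. It therefore holds for $M+1$, except with probability $M(50c^{-2}2^{-S}+STe^{-\tau})$. As in Theorem \ref{thm:main}, the error is at most $Kc^M$ when it holds, and at most $GD$ otherwise.
\end{proof}

\end{document}
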